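# Polynomial Time and Data Efficient Learning of Markov Blankets without Faithfulness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study whether Markov blankets can be learnt in polynomial time, from independence tests with small conditioning sets, and without assuming faithfulness. We give an algorithm that conditions on at most $d$ nodes and yet certifies every d-separation in every Bayesian network of in-degree at most $d$ that represents the distribution. It never certifies a false independence, and it runs in polynomial time for fixed $d$. This holds for all regular Gaussian distributions, and for all distributions that are faithful up to hidden nodes and selection bias. Instead of learning a network, the algorithm computes a Lovász number. For smooth features, a weighted version learns Markov blankets under the composition property. We also prove two limits: low order tests cannot guarantee that the blanket is minimal, and the compositional graphoid axioms alone cannot yield our guarantee unless P = NP.

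Key words: Bayesian networks, feature subset selection, composition property, semidefinite programming

## 1 Introduction

A Markov blanket of a random variable $T$ is a set of features given which the remaining features are independent of $T$. A minimal blanket is called a Markov boundary (MB). Feature subset selection for probabilistic classification amounts to finding a small blanket of the class. This is usually done with independence tests. For discrete data, the number of instances that a test needs grows exponentially with its order, i.e. the size of its conditioning set.

Peña et al. [14] ask three things of an algorithm for this task:

- It should be scalable. In particular, it should not have to learn a Bayesian network (BN).
- It should be data efficient. The order of its tests should be governed by the topology of the network, not by the size of the MB.
- It should be correct without the faithfulness assumption.

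Their algorithm PCMB aims at the first two requirements but needs faithfulness. They prove that IAMB [20] only needs the composition property, but IAMB conditions on the whole MB. They motivate composition with two classes of distributions: Gaussian distributions, and faithful distributions with hidden nodes and selection bias. They leave open whether the three requirements can be met together.

In this paper, we address this problem with in-degree as the measure of topology. Suppose that the distribution can be represented by a BN with at most $d$ parents per node, to which it need not be faithful. Nodes may have any number of children, so MBs may be arbitrarily large. We want a true blanket of $T$ that consists only of parents, children and parents of children of $T$ in that BN.

Our first question is whether polynomial time and tests of order $d$ suffice for this. In Section 4, we prove that they do for the two classes above, with Gaussian understood as regular Gaussian. In fact, we prove a much more general result (Theorem 5). The outcomes of the tests of order at most $d$ can be turned into a polynomial time procedure that answers independence queries of any order. The procedure is sound, and it recognizes every d-separation of every BN of in-degree at most $d$ that represents the distribution. Thus, the independencies of a sparse BN can be read without finding the BN.

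Our second question is whether composition is enough in general. In Section 5, we prove that it is when the features are smooth and the algorithm can use Fisher information as its measure of dependence. In Section 6, we prove that it is not when correctness must follow from the test outcomes and the axioms of independence alone, unless P = NP. We also prove that low order tests cannot always return the MB itself, even for Gaussian distributions. This is why our guarantee refers to a blanket.

## 2 Preliminaries

Let $p$ be a probability distribution over a set $\mathbf U$ of $n\ge2$ random variables, also called nodes. We write $\mathbf X\perp\!\!\!\perp\mathbf Y|\mathbf Z$ for conditional independence in $p$. Independence always satisfies four properties [13]:

- Symmetry: $\mathbf X\perp\!\!\!\perp\mathbf Y|\mathbf Z\Rightarrow\mathbf Y\perp\!\!\!\perp\mathbf X|\mathbf Z$.
- Decomposition: $\mathbf X\perp\!\!\!\perp\mathbf Y\cup\mathbf W|\mathbf Z\Rightarrow\mathbf X\perp\!\!\!\perp\mathbf Y|\mathbf Z$.
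- Weak union: $\mathbf X\perp\!\!\!\perp\mathbf Y\cup\mathbf W|\mathbf Z\Rightarrow\mathbf X\perp\!\!\!\perp\mathbf Y|\mathbf Z\cup\mathbf W$.
- Contraction: $\mathbf X\perp\!\!\!\perp\mathbf Y|\mathbf Z\cup\mathbf W\ \wedge\ \mathbf X\perp\!\!\!\perp\mathbf W|\mathbf Z\Rightarrow\mathbf X\perp\!\!\!\perp\mathbf Y\cup\mathbf W|\mathbf Z$.

It may satisfy two more:

- Intersection: $\mathbf X\perp\!\!\!\perp\mathbf Y|\mathbf Z\cup\mathbf W\ \wedge\ \mathbf X\perp\!\!\!\perp\mathbf W|\mathbf Z\cup\mathbf Y\Rightarrow\mathbf X\perp\!\!\!\perp\mathbf Y\cup\mathbf W|\mathbf Z$.
- Composition: $\mathbf X\perp\!\!\!\perp\mathbf Y|\mathbf Z\ \wedge\ \mathbf X\perp\!\!\!\perp\mathbf W|\mathbf Z\Rightarrow\mathbf X\perp\!\!\!\perp\mathbf Y\cup\mathbf W|\mathbf Z$.

A set of statements with all six properties is a compositional graphoid, whether or not it comes from a distribution. A strictly positive density implies intersection. A Gaussian distribution is regular if its covariance matrix is positive definite, in which case it has all six properties [18]. The tests are correct if they report independence exactly when it holds in $p$.

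A directed acyclic graph (DAG) $G$ is an I-map of $p$ if every d-separation in $G$ is an independence in $p$. Each node is then independent of its non-descendants given its parents. If the d-separations are the only independencies in $p$, then $p$ is faithful to $G$. Let $MB_G(T)$ consist of the parents of $T$, the children of $T$, and the other parents of these children. The moral graph of a DAG joins every node to its parents and the parents to each other. The following facts can be found in [10,13].

**Theorem 1** *(i) Order the nodes, and give each node a set of parents among its predecessors, given which it is independent of its other predecessors. Under the first four properties above, the resulting DAG is an I-map.*

*(ii) If intersection holds too, then $T$ has the unique MB*
$$MB(T)=\{X: T\not\perp\!\!\!\perp X|\mathbf U\setminus\{T,X\}\},$$
*and the Markov blankets of $T$ are the supersets of $MB(T)$ in $\mathbf U\setminus\{T\}$.*

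*(iii) $X$ and $Y$ are d-separated by $\mathbf Z$ in $G$ iff $\mathbf Z$ separates them in the moral graph of the subgraph induced by $\{X,Y\}\cup\mathbf Z$ and its ancestors. In particular, $T$ and $X$ are d-separated by $\mathbf U\setminus\{T,X\}$ iff $X\notin MB_G(T)$.*

We call a Markov blanket of $T$ **$d$-tight** if it is contained in $MB_G(T)$ for every I-map $G$ of in-degree at most $d$. A $d$-tight blanket equals $MB(T)$ whenever one such $G$ has $MB_G(T)=MB(T)$. This condition is far weaker than faithfulness, as it involves at most $n-1$ dependencies. Without intersection, a $d$-tight blanket need not exist, e.g. when $T=X=Y$.

Let $H$ be an undirected graph with vertex weights $w_i\ge0$. Call a collection of vectors $(y_i)$, one per vertex, *feasible* if $\sum_i\|y_i\|^2=1$ and $\langle y_i,y_j\rangle=0$ for all distinct non-adjacent vertices $i,j$. Define
$$\theta(H,w)=\max_{(y_i)\text{ feasible}}\Big\|\sum_i\sqrt{w_i}\,y_i\Big\|^2 .$$
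This is the Lovász number of the complement of $H$. We write $\theta(H)$ when all the weights are one. The next result is due to [6,12].

**Theorem 2** *$\theta(H,w)$ is at least the weight of any clique of $H$. For rational weights, it can be computed within additive error $\delta$ in time polynomial in the size of the input and $\log(1/\delta)$.*

## 3 Previous Work on Learning MBs from Low Order Tests

The algorithms that draw conclusions from low order tests typically assume faithfulness. This applies to PC [17] and PCMB [14], and to the recent analyses of the order and number of tests in [5,9,22]. Without faithfulness, their output need not be a blanket. For instance, let
$$T=\epsilon_1,\qquad Q=T+\epsilon_2,\qquad R=Q+\epsilon_3,\qquad X=R-T+\epsilon_4,$$
with independent standard Gaussian errors. PCMB discards $X$ because $T\perp\!\!\!\perp X|\emptyset$, and it discards $R$ because $T\perp\!\!\!\perp R|Q$. It returns $\{Q\}$, whereas $MB(T)=\{Q,R,X\}$.

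The algorithms that assume composition pay with the order of their tests. IAMB and its stochastic variant KIAMB [14] condition on a whole blanket. The work closest in aim to ours is that of Amini et al. [1], who derive high order independencies of a compositional graphoid from low order ones. However, they assume that the MBs relative to all subsets of the nodes have size at most $t$, and their tests have order $t$. A node with many children violates this assumption. Lee et al. [11] relax faithfulness in another direction, to accommodate high order dependencies.

Of course, one may look for a small blanket of a feature $X$ and check whether it contains $T$. This does not help when both $T$ and $X$ have large MBs.

A third option is to learn an I-map first. Under composition, greedy equivalence search returns an inclusion optimal I-map [4], but this need not be sparse. The sparsest permutation algorithm [15] searches all the node orders. Moreover, finding an I-map with few parameters is NP-hard, even with an independence oracle and a constant bound on the in-degree [3].

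To our knowledge, no previous algorithm finds a $d$-tight blanket from tests of order $d$ in polynomial time without faithfulness, even for Gaussian distributions.

## 4 Reading Independencies from an Unknown BN

### 4.1 The Algorithm

A *family* is a pair $f=(V,\mathbf P)$ with $V\in\mathbf U$, $\mathbf P\subseteq\mathbf U\setminus\{V\}$ and $|\mathbf P|\le d$. It stands for the hypothesis that $\mathbf P$ is the set of parents of $V$. Let
$$Fa(f)=\mathbf P\cup\{V\},\qquad I(f)=\mathbf P\cup\{W\notin Fa(f): V\perp\!\!\!\perp W|\mathbf P\}.$$
There are at most $n^{d+1}$ families. All the sets $I(f)$ are thus obtained from at most $n^{d+2}$ tests of order at most $d$.

Two families $f$ and $g$ are *compatible* if $Fa(f)\subseteq I(g)$ or $Fa(g)\subseteq I(f)$. Any two families taken from the same I-map are compatible. Indeed, the node that comes first in a topological order is a non-descendant of the other node, and so are its parents.

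Consider a query $X\perp\!\!\!\perp Y|\mathbf Z$, with $\mathbf Z$ of any size. The vertices of its *query graph* are the following labelled families:

- $(f,0)$ for every $f$ such that $\{X,Y\}\cup\mathbf Z\subseteq I(f)$.
- $(f,1)$ for every $f$ such that $Y\notin Fa(f)$.
- $(f,2)$ for every $f$ such that $X\notin Fa(f)$.

Two vertices are adjacent iff their families are compatible, with one exception: $(f,1)$ and $(g,2)$ are non-adjacent if $Fa(f)$ and $Fa(g)$ share a node outside $\mathbf Z$.

Table 1 outlines the algorithms Certify and ThetaMB. Besides $d$, they receive a precision $L$, which we discuss below.

Table 1
Certify and ThetaMB.

```
    Certify(X, Y, Z)

    /* run the tests, once for all the queries */
1   for each family f do
2     compute I(f)
    /* answer the query */
3   H = query graph of X ⫫ Y | Z
4   δ = 2^(−L) / (625 n^7)
5   t = θ(H), computed within δ/3
6   if t ≥ n − δ/2 then return true else return false

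    ThetaMB(T)

1   B = ∅
2   for each X ∈ U \ {T} do
3     if not Certify(T, X, U \ {T, X}) then
4       B = B ∪ {X}
5   return B
```

**Theorem 3** *Assume that the tests are correct. If $X$ and $Y$ are d-separated by $\mathbf Z$ in an I-map $G$ of in-degree at most $d$, then the query graph has a clique of size $n$.*

**Proof:** Let $\mathbf A$ consist of $\{X,Y\}\cup\mathbf Z$ and its ancestors in $G$. Delete $\mathbf Z$ from the moral graph of $\mathbf A$, and let $\mathbf C$ be the connected component of $X$. By Theorem 1, $Y\notin\mathbf C$. We label the family $f$ of each node $V$ in $G$ as follows.

If $V\notin\mathbf A$, we use the label 0. This is allowed because no node in $\mathbf A$ is a descendant of $V$, so $\mathbf A\subseteq I(f)$.

If $V\in\mathbf A$ and $Fa(f)$ meets $\mathbf C$, we use the label 1. Since $Fa(f)$ is complete in the moral graph, $Fa(f)\setminus\mathbf Z\subseteq\mathbf C$. In particular, $Y\notin Fa(f)$.

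Otherwise, we use the label 2. Then $Fa(f)\cap\mathbf C=\emptyset$ and, in particular, $X\notin Fa(f)$.

These $n$ families are pairwise compatible, and a family labelled 1 shares no node outside $\mathbf Z$ with a family labelled 2. □

We do not search for this clique. The next theorem shows that the Lovász number is already enough to prove the independence. The reason is that, in a Gaussian distribution, compatible families have orthogonal regression residuals. These live in a space of dimension $n$, so $\theta(H)\le n$ by an argument of Lovász [12]. We show that near equality makes the residuals behave like an orthonormal basis. The labels then split this basis into a part that accounts for $X$ and a part that accounts for $Y$.

**Theorem 4** *Let $q$ be a regular Gaussian distribution over $\mathbf U$ that satisfies all the independencies reported by the tests. Let $\kappa$ be the condition number of its covariance matrix, and $\rho$ the partial correlation of $X$ and $Y$ given $\mathbf Z$ in $q$. Then the query graph $H$ satisfies*
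$$\theta(H)\le n-\frac{\rho^4}{625\,n^7\kappa}.$$

**Proof:** Centre the variables. Regard them as a basis of an $n$-dimensional Euclidean space whose inner product is the covariance in $q$. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of the covariance matrix.

For a vertex $i$ with family $f=(V,\mathbf P)$, let $r_i$ be the residual of $V$ on $\mathbf P$, scaled to unit length. It lies in the span of $Fa(f)$, and it is orthogonal to every node in $I(f)$. Hence, adjacent vertices have orthogonal residuals.

Let $(y_i)$ be feasible, $y=\sum_iy_i$ and $t=\|y\|^2$. We have to bound $t$. The tensors $y_i\otimes r_i$ are pairwise orthogonal, because for $i\ne j$ either $\langle y_i,y_j\rangle=0$ or $\langle r_i,r_j\rangle=0$. Define the linear maps
$$\Phi(h)=\sum_i\langle h,r_i\rangle\,y_i\otimes r_i,\qquad E(h)=\Phi(h)-\frac1n\,y\otimes h .$$
Write $\Phi=\Phi_0+\Phi_1+\Phi_2$ according to the labels of the vertices. These three maps have mutually orthogonal ranges. For a unit vector $h$, we have $\|\Phi_j(h)\|\le\|\Phi(h)\|\le1$.

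First, we bound $E$. Let $h_1,\dots,h_n$ be an orthonormal basis. Since $\sum_k\langle h_k,r_i\rangle^2=1$ for every $i$,
$$\sum_k\|\Phi(h_k)\|^2=1,\qquad\sum_k\langle\Phi(h_k),y\otimes h_k\rangle=t,\qquad\sum_k\|y\otimes h_k\|^2=nt .$$
Therefore, $\sum_k\|E(h_k)\|^2=1-t/n$. It follows that $t\le n$ and that, for every unit vector $h$,
$$\|E(h)\|\le\eta,\qquad\text{where }\eta=\sqrt{1-t/n}.\tag{1}$$

Second, let $\alpha$ and $\beta$ be the unit residuals of $X$ and $Y$ on $\mathbf Z$, so that $\rho=\langle\alpha,\beta\rangle$. The definition of the label 0 gives $\Phi_0(\alpha)=\Phi_0(\beta)=0$. We prove that
$$\|\Phi_2(\alpha)\|^2\le2\eta\sqrt\kappa,\qquad\|\Phi_1(\beta)\|^2\le2\eta\sqrt\kappa.\tag{2}$$
By symmetry, it suffices to prove the first inequality. Expand the second tensor factor in the basis $\mathbf U$:
$$\Phi_j(\alpha)=\sum_{W\in\mathbf U}c_{j,W}\otimes W,\qquad E(\alpha)=\sum_{W\in\mathbf U}e_W\otimes W .$$
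The vector $c_{j,W}$ is a linear combination of those $y_i$ whose label is $j$ and whose family contains $W$. In particular, $c_{2,X}=0$.

Let $W\notin\mathbf Z\cup\{X\}$. The coordinate of $\alpha$ along $W$ is zero, so $c_{1,W}+c_{2,W}=e_W$. Moreover, $c_{1,W}$ and $c_{2,W}$ are orthogonal, owing to the exception in the definition of adjacency. Consequently, $\|c_{2,W}\|\le\|e_W\|$ for every $W\notin\mathbf Z$.

The Gram matrix of the basis $\mathbf U$ is the covariance matrix. Together with (1), this gives
$$\sum_W\|e_W\|^2\le\eta^2/\lambda_{\min},\qquad\sum_W\langle W,\alpha\rangle^2\le\lambda_{\max}.$$
Since $\langle W,\alpha\rangle=0$ for $W\in\mathbf Z$, the Cauchy-Schwarz inequality yields
$$|\langle\Phi_2(\alpha),y\otimes\alpha\rangle|\le\|y\|\sum_{W\notin\mathbf Z}\|c_{2,W}\|\,|\langle W,\alpha\rangle|\le\|y\|\,\eta\sqrt\kappa .$$
As $\|y\|\le\sqrt n$, we obtain
$$\|\Phi_2(\alpha)\|^2=\langle\Phi_2(\alpha),\Phi(\alpha)\rangle=\tfrac1n\langle\Phi_2(\alpha),y\otimes\alpha\rangle+\langle\Phi_2(\alpha),E(\alpha)\rangle\le\eta\sqrt\kappa+\eta .$$
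This proves (2).

Third, we evaluate $\langle\Phi(\alpha),\Phi(\beta)\rangle$ in two ways. It equals
$$\langle\Phi_1(\alpha),\Phi_1(\beta)\rangle+\langle\Phi_2(\alpha),\Phi_2(\beta)\rangle,$$
whose absolute value is at most $2(2\eta\sqrt\kappa)^{1/2}$ by (2). It also equals
$$\frac{t\rho}{n^2}+\langle E(\alpha),\Phi(\beta)\rangle+\frac1n\langle y\otimes\alpha,E(\beta)\rangle,$$
where each of the last two terms has absolute value at most $\eta$ by (1). Since $\eta\le1\le\kappa$,
$$\frac{t|\rho|}{n^2}\le2\sqrt2\,\eta^{1/2}\kappa^{1/4}+2\eta\le5\,\eta^{1/2}\kappa^{1/4}.$$
If $t\ge1$, then taking fourth powers gives $\rho^4\le625\,n^8\eta^2\kappa=625\,n^7(n-t)\kappa$, which is the desired bound. If $t<1$, then the bound holds because $n\ge2$. □

Theorem 4 does not require the data to be Gaussian. It only requires that a suitable Gaussian distribution exists. We say that $p$ **has Gaussian witnesses of precision $L$** if, for every dependence $\mathbf X\not\perp\!\!\!\perp\mathbf Y|\mathbf Z$ in $p$, there is a regular Gaussian distribution $q$ such that

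- $q$ satisfies all the independencies in $p$, and
- $\rho^4/\kappa\ge2^{-L}$ in $q$, where $\rho$ is the partial correlation given $\mathbf Z$ of some $X\in\mathbf X$ and $Y\in\mathbf Y$.

Such a $p$ satisfies intersection and composition, because a violation in $p$ would be a violation in some witness.

**Theorem 5** *Assume that the tests are correct and that $p$ has Gaussian witnesses of precision $L$. Then:*

*(i) If Certify$(X,Y,\mathbf Z)$ returns true, then $X\perp\!\!\!\perp Y|\mathbf Z$ in $p$.*

*(ii) If $X$ and $Y$ are d-separated by $\mathbf Z$ in some I-map of $p$ of in-degree at most $d$, then Certify$(X,Y,\mathbf Z)$ returns true.*

*(iii) ThetaMB$(T)$ returns a $d$-tight Markov blanket of $T$.*

*Both algorithms use at most $n^{d+2}$ tests of order at most $d$, and run in time polynomial in $n^{d+1}$ and $L$.*

**Proof:** If $X\not\perp\!\!\!\perp Y|\mathbf Z$, then Theorem 4 applied to a witness gives $\theta(H)\le n-\delta$. Thus, $t\le n-2\delta/3$ at line 6, which proves (i).

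Under the hypothesis of (ii), Theorems 2 and 3 give $\theta(H)\ge n$. Thus, $t\ge n-\delta/3$ at line 6, which proves (ii).

By (i) and Theorem 1, the output of ThetaMB contains $MB(T)$, so it is a Markov blanket. By (ii) and Theorem 1, it is contained in $MB_G(T)$ for every I-map $G$ of in-degree at most $d$. The running time follows from Theorem 2, since $H$ has at most $3n^{d+1}$ vertices. □

Queries about sets $\mathbf X$ and $\mathbf Y$ reduce to queries about pairs of nodes, by decomposition and composition. Note also that (i) holds for every $d$. If $d$ is chosen too small, ThetaMB may return more features, but its output is still a blanket.

### 4.2 Scope and Data Requirements

The next theorem shows that the two classes of distributions mentioned in the introduction are covered with polynomial precision.

**Theorem 6** *(i) Every regular Gaussian distribution has Gaussian witnesses. If its covariance matrix is proportional to an integer matrix with entries of absolute value at most $K$, then $L=\lceil5n\log_2(nK)\rceil$ suffices.*

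*(ii) Let $p$ be any distribution, discrete or not. Suppose that there is a DAG over $\mathbf U$, some hidden nodes and some selection nodes $\mathbf S$, such that $\mathbf X\perp\!\!\!\perp\mathbf Y|\mathbf Z$ in $p$ iff $\mathbf X$ and $\mathbf Y$ are d-separated by $\mathbf Z\cup\mathbf S$. Then $p$ has Gaussian witnesses of precision $O(n^4\log n)$, with an absolute implied constant.*

**Proof:** In (i), the distribution is its own witness. Scale its covariance matrix to the integer matrix. A partial correlation is an integer minor divided by the geometric mean of two principal minors. These are at most $K^n$ by Hadamard's inequality. Hence, $\rho\ne0$ implies $|\rho|\ge K^{-n}$. The determinant is at least one and $\lambda_{\max}\le nK$, so $\kappa\le(nK)^n$. Therefore, $\rho^4/\kappa\ge(nK)^{-5n}$.

In (ii), the DAG can be taken to have $N\le n^2$ nodes. This is because the independencies in $p$ are those of an ancestral graph over $\mathbf U$, which are in turn obtained from a DAG with at most one additional node per edge [16].

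Any dependence in $p$ includes a pair $X,Y$ that is d-connected given $\mathbf Z\cup\mathbf S$. Consider the linear Gaussian BNs on the DAG. The minor that decides $X\perp\!\!\!\perp Y|\mathbf Z\cup\mathbf S$ is a polynomial of degree at most $2N^2$ in the edge coefficients and error variances. It is not identically zero, since every DAG has a faithful Gaussian distribution [17]. Hence, it is non-zero at some point with all its coordinates in $\{1,\dots,2N^2+1\}$. At that point, the covariance matrix has integer entries bounded by $2^{O(N\log N)}$. By (i), $\rho^4/\kappa\ge2^{-O(N^2\log N)}$.

Let $q$ be the distribution of $\mathbf U$ given $\mathbf S=0$. It satisfies all the independencies in $p$, and the partial correlation of $X$ and $Y$ given $\mathbf Z$ in $q$ is $\rho$. Marginalizing and conditioning do not increase the condition number, because they take principal submatrices of the covariance matrix and of its inverse, respectively. □

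Having Gaussian witnesses only depends on the independencies in $p$. So, (i) also covers the distributions obtained from a regular Gaussian by a strictly monotone transformation of each variable.

For Gaussian data, the assumption of correct tests can be replaced by a separation condition like that in [1]. The resulting sample size does not depend on the size of any MB.

**Theorem 7** *Let $p$ be a regular Gaussian distribution with mean zero. Assume that each of its partial correlations of order at most $d$ is either zero or at least $\lambda\le1$ in absolute value. With $O((d+1)\lambda^{-2}\log(n/\gamma))$ instances, thresholding the sample partial correlations at $\lambda/2$ makes all the tests in Table 1 correct with probability at least $1-\gamma$.*

**Proof:** Let $\tau=\lambda/8$. In dimension $k$, a Gaussian sample of size $O(\tau^{-2}(k+\log(1/\gamma')))$ has a covariance matrix $\hat\Sigma$ with $(1-\tau)\Sigma\preceq\hat\Sigma\preceq(1+\tau)\Sigma$, except with probability $\gamma'$ [21]. By a union bound, the stated sample size achieves this for all the sets of at most $d+2$ nodes. These inequalities pass to Schur complements. Hence, every partial correlation of order at most $d$ is estimated within $2\tau/(1-\tau)<\lambda/2$. □

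## 5 Relaxing the Assumption of Gaussian Witnesses

IAMB and PCMB use a measure of the strength of a dependence in addition to the tests. This section shows that, with a suitable measure, composition can replace the Gaussian witnesses. Moreover, the BN only needs to be sparse around the target.

Assume that $p$ has a strictly positive density with respect to a product of Lebesgue and counting measures. Call $T$ *smooth* if it ranges over $\mathbb R$, the density is continuously differentiable in $T$, and $\mathbb E[(\partial_T\log p)^2]<\infty$. The other nodes may be discrete or continuous. For $\mathbf W\subseteq\mathbf U$, let
$$s_{\mathbf W}=\partial_T\log p(\mathbf W),\qquad J(\mathbf W)=\mathbb E[s_{\mathbf W}^2].$$
Both are zero if $T\notin\mathbf W$. The quantity $J(\mathbf W)$ is a Fisher information. In the Gaussian case, it is the inverse of the variance of $T$ given $\mathbf W\setminus\{T\}$. The functions $s_{\mathbf W}$ underlie score matching [7], and Fisher information has been used to identify parents in additive noise models [8]. We assume no functional form.

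Table 2 outlines FisherMB. It uses tests of order at most $d$, and estimates $\hat J(\mathbf W)$ for the sets with $|\mathbf W|\le d+1$. It receives a bound $\tau$ on the error of these estimates, and a threshold $\epsilon$.

Table 2
FisherMB.

```
    FisherMB(T)

1   H = graph on the families f with T ∈ Fa(f), joined when compatible
2   for each vertex f = (V, P) of H do
3     w[f] = max(0, Ĵ(Fa(f)) − Ĵ(P) − 2τ)
    /* keep the nodes whose removal loses information */
4   B = ∅
5   for each X ∈ U \ {T} do
6     H_X = H without the families f with X ∈ Fa(f)
7     if θ(H, w) − θ(H_X, w) > ε/2 then   /* each θ within ε/10 */
8       B = B ∪ {X}
9   return B
```

**Theorem 8** *Assume that the tests are correct, $p$ satisfies composition, and $T$ is smooth. Let $G$ be any I-map in which $T$ and its children have at most $d$ parents each, and let $c$ be one plus the number of children of $T$. If $16c\tau\le\epsilon$, then the output $B$ of FisherMB$(T)$ satisfies*
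$$\{X\ne T: J(\mathbf U)-J(\mathbf U\setminus\{X\})\ge\epsilon\}\subseteq B\subseteq MB_G(T).$$
*Moreover, $J(\mathbf U)-J(\mathbf U\setminus\{X\})>0$ iff $X\in MB(T)$. So, $B$ is a Markov blanket of $T$ whenever $\epsilon$ is at most the smallest positive difference.*

**Proof:** First, we recall why $s_{\mathbf W}=\mathbb E[s_{\mathbf U}|\mathbf W]$. The derivative $\partial_Tp$ is integrable because $\mathbb E|s_{\mathbf U}|<\infty$. Let $T\in\mathbf W$. By Fubini's theorem, $p(\mathbf W)$ is absolutely continuous in $T$ for almost all values of its other arguments, and its derivative is the integral of $\partial_Tp$ over $\mathbf U\setminus\mathbf W$. Dividing by $p(\mathbf W)$ gives the claim. If $T\notin\mathbf W$, the claim holds because the integrable derivative of an integrable function on $\mathbb R$ integrates to zero.

Thus, $s_{\mathbf W}$ is the orthogonal projection of $s_{\mathbf U}$ onto the functions of $\mathbf W$ in $L^2(p)$. In particular,
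$$J(\mathbf U)-J(\mathbf U\setminus\{X\})=\|\partial_T\log p(X|\mathbf U\setminus\{X\})\|^2 .$$
This vanishes iff $T\perp\!\!\!\perp X|\mathbf U\setminus\{T,X\}$, that is, iff $X\notin MB(T)$.

Second, we attach a vector to each family $f=(V,\mathbf P)$:
$$\xi_f=\partial_T\log p(V|\mathbf P)=s_{Fa(f)}-s_{\mathbf P}.$$
Let $u_f=J(Fa(f))-J(\mathbf P)$. The projection property gives
$$\|\xi_f\|^2=\langle s_{\mathbf W},\xi_f\rangle=u_f\qquad\text{whenever }Fa(f)\subseteq\mathbf W.\tag{3}$$
By composition, $V\perp\!\!\!\perp I(f)\setminus\mathbf P|\mathbf P$. Hence, $\xi_f=s_{I(f)\cup\{V\}}-s_{I(f)}$, which is orthogonal to every function of $I(f)$. As $\xi_g$ is a function of $Fa(g)$, compatible families have orthogonal vectors. Note also that line 3 gives $u_f-4\tau\le w_f\le u_f$.

Third, we bound $\theta$ from above. Let $H'$ be the subgraph of $H$ induced by the families contained in a set $\mathbf W$. Let $(y_f)$ be feasible for $H'$, and put
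$$y=\sum_f\sqrt{w_f}\,y_f,\qquad z=\sum_{f:\,w_f>0}\frac{\sqrt{w_f}}{u_f}\,y_f\otimes\xi_f .$$
The terms of $z$ are pairwise orthogonal, so $\|z\|^2=\sum_{f:\,w_f>0}(w_f/u_f)\|y_f\|^2\le1$. By (3),
$$\|y\|^2=\langle z,y\otimes s_{\mathbf W}\rangle\le\|y\|\,\|s_{\mathbf W}\|.$$
Hence, $\theta(H',w)\le J(\mathbf W)$. In particular,
$$\theta(H,w)\le J(\mathbf U),\qquad\theta(H_X,w)\le J(\mathbf U\setminus\{X\}).\tag{4}$$

Fourth, we bound $\theta$ from below. The density factorizes according to $G$, so $s_{\mathbf U}$ is the sum of $\xi_f$ over the $c$ families of $G$ that contain $T$. These families form a clique of $H$. By orthogonality, their values $u_f$ add up to $J(\mathbf U)$. Therefore,
$$\theta(H,w)\ge J(\mathbf U)-4c\tau\ge J(\mathbf U)-\epsilon/4.\tag{5}$$

If $X\notin MB_G(T)$, then this clique lies in $H_X$, so (5) also holds for $H_X$. By (4), the difference computed at line 7 is then at most $\epsilon/4+\epsilon/5<\epsilon/2$. If $J(\mathbf U)-J(\mathbf U\setminus\{X\})\ge\epsilon$, then (4) and (5) imply that it is at least $3\epsilon/4-\epsilon/5>\epsilon/2$. □

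By Theorem 2, the running time is polynomial in $n^{d+1}$, $\log(1/\epsilon)$ and the number of digits of the weights.

Theorem 8 also applies to classification, where $T$ is discrete and the features are smooth. Suppose that $p$ has an I-map of in-degree at most $d$. Run FisherMB$(X)$ for each feature $X$, and keep $X$ iff $T$ is in the output. The relations $X\in MB(T)$ and $X\in MB_G(T)$ are both symmetric in $X$ and $T$. So, for small enough $\epsilon$ and $\tau$, the result is a $d$-tight blanket of $T$.

## 6 Limits of Low Order Tests

### 6.1 Minimality

The removal step of IAMB turns a blanket $B$ into $MB(T)$ with $|B|$ tests of order less than $|B|$. The next theorem shows that this order is sometimes unavoidable.

**Theorem 9** *For every $n\ge4$, there are two regular Gaussian distributions that have a common I-map of in-degree two, agree on all the tests of order less than $n-2$, and have different MBs of $T$.*

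**Proof:** Let $m=n-2$ and $C_i=T+b_iX+\epsilon_i$ for $1\le i\le m$, where $T$, $X$ and the $\epsilon_i$ are independent standard Gaussian variables. Let $\mathbf Z$ consist of $z$ of the nodes $C_i$, and put $u=\sum_{C_i\in\mathbf Z}b_i$ and $v=\sum_{C_i\in\mathbf Z}b_i^2$. The inverse covariance matrix of $(T,X)$ given $\mathbf Z$ is
$$\begin{pmatrix}1+z&u\\u&1+v\end{pmatrix}.$$
Hence, up to positive factors, the partial covariances of distinct nodes outside the conditioning set are as follows.

| Given | $(T,X)$ | $(T,C_i)$ | $(X,C_i)$ | $(C_i,C_j)$ |
|---|---|---|---|---|
| $\mathbf Z$ | $-u$ | $1+v-ub_i$ | $(1+z)b_i-u$ | $1+v-u(b_i+b_j)+(1+z)b_ib_j$ |
| $\mathbf Z\cup\{T\}$ | | | $b_i$ | $b_ib_j$ |
| $\mathbf Z\cup\{X\}$ | | $1$ | | $1$ |
| $\mathbf Z\cup\{T,X\}$ | | | | $0$ |

Each non-zero polynomial in the table has constant term one, or is a product of linear forms. The only linear form proportional to $\sum_ib_i$ is $-u$ for $z=m$. So, no other non-zero polynomial in the table vanishes identically on the hyperplane $\sum_ib_i=0$.

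Take a generic point of $\mathbb R^m$ and a generic point of this hyperplane. The two distributions agree on all the statements about pairs of nodes except $T\perp\!\!\!\perp X|\{C_1,\dots,C_m\}$. By decomposition and composition, they agree on all the tests of lower order. By Theorem 1, $X\in MB(T)$ in the first distribution only. □

### 6.2 Reasoning from the Axioms Alone

The proof of correctness of IAMB in [14] only uses axioms of independence, so it applies to any compositional graphoid. Our proofs use an inner product as well. We now show that something beyond the axioms is needed. We start with a way of constructing compositional graphoids from statements about pairs of nodes. It is a version of the usual reduction to elementary statements, see e.g. [2].

**Theorem 10** *Consider a set of statements about pairs of nodes that is closed under symmetry. Assume that, for all distinct $A,B,C\notin\mathbf Z$,*
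$$\big(A\perp\!\!\!\perp C|\mathbf Z\ \vee\ A\perp\!\!\!\perp C|\mathbf Z\cup\{B\}\big)\Rightarrow\big(A\perp\!\!\!\perp B|\mathbf Z\Leftrightarrow A\perp\!\!\!\perp B|\mathbf Z\cup\{C\}\big).\tag{6}$$
*Declare $\mathbf X\perp\!\!\!\perp\mathbf Y|\mathbf Z$ iff $A\perp\!\!\!\perp B|\mathbf Z$ for all $A\in\mathbf X$ and $B\in\mathbf Y$. The result is a compositional graphoid.*

**Proof:** Symmetry, decomposition and composition are immediate. For the other properties, we may take $\mathbf X=\{A\}$.

If $A\perp\!\!\!\perp\mathbf D|\mathbf Z$ and $C\in\mathbf D$, then (6) gives $A\perp\!\!\!\perp\mathbf D\setminus\{C\}|\mathbf Z\cup\{C\}$. Repeating this step proves weak union.

For contraction, $A\perp\!\!\!\perp\mathbf W|\mathbf Z$ implies $A\perp\!\!\!\perp C|\mathbf Z\cup\mathbf W'$ for all $C\in\mathbf W$ and $\mathbf W'\subseteq\mathbf W\setminus\{C\}$. Thus, (6) removes the nodes in $\mathbf W$ one at a time from the conditioning set of $A\perp\!\!\!\perp\mathbf Y|\mathbf Z\cup\mathbf W$.

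For intersection, let $\mathbf D=\mathbf Y\cup\mathbf W$. By weak union, the premises imply $A\perp\!\!\!\perp B|\mathbf Z\cup(\mathbf D\setminus\{B\})$ for all $B\in\mathbf D$. By (6), this property passes from $\mathbf D$ to $\mathbf D\setminus\{C\}$ for any $C\in\mathbf D$. Hence, it holds for every one-element subset of $\mathbf D$, which is the conclusion. □

**Theorem 11** *Unless P = NP, no algorithm whose information consists of test outcomes has all of the following properties:*

*(i) It runs in time polynomial in $n$.*

*(ii) Its tests have order at most $n/2$.*

*(iii) It returns a 7-tight blanket of $T$ whenever the outcomes come from a compositional graphoid that has an I-map of in-degree at most seven.*

**Proof:** Satisfiability is NP-complete for formulas with at most three literals per clause and at most three occurrences per variable [19]. Take such a formula, with $k$ variables and $m$ clauses.

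First, we encode the formula as a game. Let $r=6(k+m)$ and $\mathbf U=\{T,X\}\cup\mathbf V$, where
$$\mathbf V=\{Y_1,\dots,Y_k\}\cup\{A_1,\dots,A_r\}.$$
Let $\mathbf V_1$ consist of the nodes $A_j$ with odd $j$, and let $\mathbf V_2=\mathbf V\setminus\mathbf V_1$. In increasing order of index, the first $k$ nodes of $\mathbf V_1$ are the *locks* of $Y_1,\dots,Y_k$. The next $m$ are the *checks* of the clauses, and the next $k$ are the *releases* of $Y_1,\dots,Y_k$.

A set $\mathbf Z$ encodes the assignment in which the $i$-th variable is true iff $Y_i\in\mathbf Z$. We define when a node is *free at* $\mathbf Z$:

- $Y_i$ is free iff its lock is in $\mathbf Z$ or its release is not.
- $A_j$ is free iff $A_{j-1}\notin\mathbf Z$ (for $j>1$), $A_{j+1}\in\mathbf Z$ (for $j<r$), and, if $A_j$ is a check, the assignment satisfies its clause.

Call two nodes *linked* if one appears in the rule for the other. Every link joins $\mathbf V_1$ to $\mathbf V_2$, and each node has at most five links. A *move* adds a free node to the current set or removes one from it. Moves are reversible, because no node appears in its own rule. Let $\mathcal R$ consist of the sets that can be reached from $\mathbf V$ by moves.

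If the formula is satisfiable, then $\emptyset$ can be reached by removals alone. We remove the nodes $Y_i$ that are false in a satisfying assignment, then $A_1,\dots,A_r$ in this order, and then the remaining nodes $Y_i$.

If the formula is unsatisfiable, we claim that every set in $\mathcal R$ has two properties: the missing nodes $A_j$ form an initial segment, and the assignment satisfies every clause whose check is missing. Both hold at $\mathbf V$. Whenever they hold, the last check and all the later nodes are present. The only nodes $A_j$ that can move are the last missing one and the first present one, and such a move preserves both properties. A node $Y_i$ can only move if its lock is present, in which case no check is missing. This proves the claim. It follows that every set in $\mathcal R$ has at least $4(k+m)+2>n/2$ nodes.

Second, we define the independencies between pairs of nodes.

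- Two nodes in $\mathbf V$ are independent given $\mathbf Z$ iff they are not linked.
- A node in $\mathbf V_1$ is never independent of $X$. It is independent of $T$ given $\mathbf Z$ iff it is free at $\mathbf Z$.
- A node in $\mathbf V_2$ is never independent of $T$. It is independent of $X$ given $\mathbf Z$ iff it is free at $\mathbf Z$.
- $T\perp\!\!\!\perp X|\mathbf Z$ holds unless the formula is unsatisfiable and $\mathbf Z\in\mathcal R$.

We verify the contrapositive of (6). Suppose that adding $C$ to $\mathbf Z$ changes the status of a pair. If the pair is $\{V,T\}$ with $V\in\mathbf V_1$, then $C$ is linked to $V$ and lies in $\mathbf V_2$. So, $C$ is never independent of $V$ or of $T$. The case $\{V,X\}$ with $V\in\mathbf V_2$ is symmetric. If the pair is $\{T,X\}$, then exactly one of $\mathbf Z$ and $\mathbf Z\cup\{C\}$ is in $\mathcal R$, so $C$ is not free at $\mathbf Z$. Then $C$ is dependent on each of $T$ and $X$ given $\mathbf Z$, whether or not the other is added to the conditioning set. No other pair changes status. By Theorem 10, we have a compositional graphoid.

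This graphoid has an I-map of in-degree at most seven. Order the nodes starting with $T$ and $X$, and draw $T\to X$. Give each node in $\mathbf V$ as parents $T$, $X$ and its linked predecessors, and apply Theorem 1.

Third, we prove that a 7-tight blanket of $T$ contains $X$ iff the formula is unsatisfiable. If it is unsatisfiable, then $T\not\perp\!\!\!\perp X|\mathbf V$. So, every blanket contains $X$.

If it is satisfiable, order the nodes as $T$, $X$, and then $\mathbf V$ in the reverse of the removal order above. Give $T$ and $X$ no parents. Give each $V\in\mathbf V$ as parents its linked predecessors, together with $X$ if $V\in\mathbf V_1$ and with $T$ if $V\in\mathbf V_2$. The node $V$ was free when it was removed, so it is free at its set of parents. Hence, it is independent of its other predecessors given its parents. By Theorem 1, this DAG $G$ is an I-map. Its in-degree is at most six and $X\notin MB_G(T)$. So, no 7-tight blanket contains $X$.

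Finally, $T\perp\!\!\!\perp X|\mathbf Z$ holds in both cases whenever $|\mathbf Z|\le n/2$. Therefore, every test of order at most $n/2$ can be answered in polynomial time from the formula. An algorithm with properties (i)-(iii) would thus decide satisfiability in polynomial time. □

Any two of these properties can be had together. IAMB has (i) and (iii). For (ii) and (iii), enumerate the DAGs of in-degree at most seven, recognize the I-maps with tests of order at most seven, and intersect their sets $MB_G(T)$. ThetaMB with $d=7$ and polynomial $L$ has (i) and (ii) for $n\ge14$.

## 7 Discussion

We have shown that polynomial time, tests of low order, and correctness without faithfulness are compatible. For regular Gaussian distributions, and for distributions that are faithful up to hidden nodes and selection bias, tests of order $d$ suffice to certify in polynomial time every d-separation of every I-map of in-degree at most $d$. For smooth features, Markov blankets can be learnt under composition with the help of Fisher information. Theorems 9 and 11 explain the form of these results. Low order tests cannot ensure minimality, and the axioms of independence do not suffice for an efficient algorithm unless P = NP.

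One case of the problem in [14] remains open, namely discrete distributions that satisfy composition but have no Gaussian witnesses. Theorems 5 and 8 do not cover them. Nor does Theorem 11, since we do not claim that its graphoids come from probability distributions.

Two practical limitations should also be noted. First, our guarantees assume correct tests, as do those in [14]. Exact cancellations do no harm, but weak dependencies of order at most $d$ must still be detected, which is why $\lambda$ appears in Theorem 7. Second, we have taken scalable to mean polynomial time for fixed $d$. Our semidefinite programs involve matrices with up to $3n^{d+1}$ rows, and we report no experiments. Databases with thousands of features would require a sound way of discarding most families in advance.

## References

[1] Amini, A. A., Aragam, B., Zhou, Q.: Learning General Conditional Independence Structures via the Neighbourhood Lattice. arXiv:2206.05829 (2022, revised 2026).

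[2] Boege, T.: On the Intersection and Composition Properties of Conditional Independence. arXiv:2504.11978 (2025).

[3] Chickering, D. M., Heckerman, D., Meek, C.: Large-Sample Learning of Bayesian Networks is NP-Hard. Journal of Machine Learning Research 5 (2004) 1287-1330.

[4] Chickering, D. M., Meek, C.: Finding Optimal Bayesian Networks. In Proceedings of the Eighteenth Conference on Uncertainty in Artificial Intelligence (2002) 94-102.

[5] Franquesa Monés, M., Zhang, J., Uhler, C.: On the Number of Conditional Independence Tests in Constraint-based Causal Discovery. arXiv:2603.21844 (2026).

[6] Grötschel, M., Lovász, L., Schrijver, A.: The Ellipsoid Method and its Consequences in Combinatorial Optimization. Combinatorica 1 (1981) 169-197.

[7] Hyvärinen, A.: Estimation of Non-Normalized Statistical Models by Score Matching. Journal of Machine Learning Research 6 (2005) 695-709.

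[8] Kang, B., Lee, D., Song, E., Park, G.: Local Fisher Information Enables Sparse Causal Discovery. arXiv:2610.04291 (2026).

[9] Korhonen, T., Fomin, F. V., Parviainen, P.: Structural Perspective on Constraint-Based Learning of Markov Networks. In Proceedings of the Twenty-Seventh International Conference on Artificial Intelligence and Statistics (2024).

[10] Lauritzen, S. L., Dawid, A. P., Larsen, B. N., Leimer, H.-G.: Independence Properties of Directed Markov Fields. Networks 20 (1990) 491-505.

[11] Lee, L. K., Krishnamoorthy, R., Piatkowski, N.: High-Order Markov Blanket Discovery via a k-Order Relaxation of the Faithfulness Assumption. arXiv:2607.26357 (2026).

[12] Lovász, L.: On the Shannon Capacity of a Graph. IEEE Transactions on Information Theory 25 (1979) 1-7.

[13] Pearl, J.: Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference. Morgan Kaufmann (1988).

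[14] Peña, J. M., Nilsson, R., Björkegren, J., Tegnér, J.: Towards Scalable and Data Efficient Learning of Markov Boundaries. International Journal of Approximate Reasoning 45 (2007) 211-232.

[15] Raskutti, G., Uhler, C.: Learning Directed Acyclic Graph Models Based on Sparsest Permutations. Stat 7 (2018) e183.

[16] Richardson, T., Spirtes, P.: Ancestral Graph Markov Models. Annals of Statistics 30 (2002) 962-1030.

[17] Spirtes, P., Glymour, C., Scheines, R.: Causation, Prediction, and Search. Springer-Verlag (1993).

[18] Studený, M.: Probabilistic Conditional Independence Structures. Springer (2005).

[19] Tovey, C. A.: A Simplified NP-Complete Satisfiability Problem. Discrete Applied Mathematics 8 (1984) 85-89.

[20] Tsamardinos, I., Aliferis, C. F., Statnikov, A.: Algorithms for Large Scale Markov Blanket Discovery. In Proceedings of the Sixteenth International Florida Artificial Intelligence Research Society Conference (2003) 376-380.

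[21] Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018).

[22] Wienöbst, M., Liśkiewicz, M.: Recovering Causal Structures from Low-Order Conditional Independencies. In Proceedings of the Thirty-Fourth AAAI Conference on Artificial Intelligence (2020).
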